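\documentclass{amsart}

\usepackage{geometry}
\usepackage{amsfonts,amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{ex}[thm]{Example}

\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\rk}{\operatorname{rk}}

\begin{document}

\title[Random sampling at the critical rate]{Random sampling at the critical rate for spectral analysis on symmetric groups, simple groups, and the rook monoid}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Let $G$ be a symmetric group or a finite simple group. Retain any collection of isotypic subspaces of $\C G$, and let their total dimension $D$ tend to infinity. We prove that, with probability tending to $1$, every function in the retained subspaces is determined by its values at $(1+\eps)D$ distinct uniformly random elements, and a dataset with generic weights on $(1-\eps)D$ such elements is the unique sparsest dataset with its retained projections. The constant $1$ is optimal. This determines the threshold in the ranking recovery problem of Jagabathula and Shah for every nontrivial type of marginal. The theorem extends to partially ranked data on the rook monoid, under a lower bound on the dimension retained in each rank. Our results concern exact data; we do not prove stability under noise.
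\end{abstract}

\maketitle

\section{Introduction}

The spectral analysis of an election, as developed by P.\ Diaconis \cite{Diaconis}, describes the votes by their projections onto the isotypic subspaces of $\C S_n$. M.\ Malandro \cite{Malandro} extended it to partial rankings by replacing the symmetric group $S_n$ with the rook monoid $R_n$. The full list of projections determines the data, but an analyst keeps only some of them. Malandro closes his paper by asking what is lost when a semigroup algebra is studied through representations that fail to separate its elements. He has non-semisimple algebras in mind, but the question arises for $S_n$ and $R_n$ as soon as a projection is discarded.

Suppose the retained subspaces have total dimension $D$. They cannot determine the tallies of more than $D$ different ballots, and a function lying in them cannot be determined by fewer than $D$ of its values. For cyclic groups of prime order these are the only obstructions, by a theorem of Chebotar\"ev (see \cite{Tao}). For $S_n$ this is far from true: the statistics of order at most $k$ span about $n^{2k}/k!$ dimensions for fixed $k$, yet they confuse two elections with $2^k$ voters each. We show that for a \emph{random} set of ballots the dimension count is again asymptotically the only obstruction, whichever subspaces are retained.

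We make three contributions.
First, Theorem \ref{ThmMain} establishes this for all symmetric groups and all finite simple groups, for uniformly random samples and $D\to\infty$. Nothing is assumed about the retained subspaces, and $D/|G|$ may be constant or may tend to zero at any speed.
Second, we apply the theorem to ranked data. Corollary \ref{CorRanked} gives the threshold for identifying a random dataset with generic weights as the sparsest one with its marginals. Corollary \ref{CorRook} treats partial rankings under both of Malandro's basis associations, provided the dimension retained in each relevant rank is at least a fixed power of $n$ and of the number of domains.
Third, we give a general method for passing from nearly full rank to full rank. It shows, for instance, that the same two thresholds for independence and spanning hold for any tight frame in $\C^D$ with a transitive symmetry group and coherence $o(1/\log D)$ (Corollary \ref{CorCoherence}).

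The closest earlier work on rankings is that of Jagabathula and Shah \cite{JS}, who ask how many random rankings can be recovered from marginals of shape $\lambda$. Writing $m_\lambda=n!/\prod_i\lambda_i!$, they recover on the order of $m_\lambda\log m_\lambda$ rankings when $n-\lambda_1$ is bounded, on the order of $m_\lambda\log\log m_\lambda$ when $n-\lambda_1\le n^{2/9-\delta}$, and a power of $m_\lambda$ below the first in general. For $\lambda=(n-k,k)$ with $k=o(n)$, the threshold we find is $(1+o(1))m_\lambda^2$. Their results come with an algorithm, and ours do not.

For incoherent frames, results of Tropp \cite{Tropp} and of Bourgain and Tzafriri \cite{BT} show that random subsets are well conditioned, at sizes smaller than $D$ by a logarithmic or a constant factor. Limiting spectral distributions of random submatrices, as in \cite{Farrell,Kunisky}, give the rank up to an error $o(D)$; Appendix \ref{AppWeak} is an argument of this kind. Analogous questions for polynomials on the Boolean cube are studied in \cite{ASW,Kudekar,Luh}. From coding theory we borrow the idea of following the dimension of a subcode as erasures are removed, and of bounding its rate of decay through the size of its support \cite{TZ,PSZ}. The step we add is a proof that this support is locally sparse with overwhelming probability.

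Section \ref{SecBands} contains definitions and examples. Section \ref{SecTheorem} states the sampling theorem and derives its consequences for rankings. Section \ref{SecProof} deduces the theorem from known character estimates and a general criterion, and Section \ref{SecConclusion} lists open questions. The criterion involves no representation theory and is proved in Appendices \ref{AppWeak} and \ref{AppExact}.

\section{Bands and samples}
\label{SecBands}

Let $G$ be a finite group. We identify $\C G$ with the space of functions on $G$ and take the basis $G$ to be orthonormal.

\begin{defn}
A \emph{band} is a nonempty set $\Lambda$ of irreducible characters of $G$. Its \emph{dimension} is $D=\sum_{\chi\in\Lambda}\chi(1)^2$ and its \emph{rate} is $d=D/|G|$. We write $P$ for the orthogonal projection of $\C G$ onto the sum of the isotypic subspaces indexed by $\Lambda$.
\end{defn}

Knowing $Pf$ is the same as knowing the matrices $\sum_x f(x)\rho(x)$ for the representations $\rho$ with characters in $\Lambda$.

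\begin{defn}
A set $X\subseteq G$ is \emph{independent} if the vectors $Px$, $x\in X$, are linearly independent, and \emph{spanning} if they span the image of $P$. It is \emph{closed} if their span contains no $Py$ with $y\in G\setminus X$.
\end{defn}

Thus $X$ is independent when $Pf$ determines $f$ among functions supported in $X$, and spanning when every function in the image of $P$ is determined by its values on $X$. Spanning passes to supersets, and the property of being independent and closed passes to subsets. Closed sets allow the support to be unknown.

\begin{lem}
\label{LemGeneric}
Let $X$ be independent and closed. For all $f\in\C^X$ outside a finite union of proper subspaces, $f$ is the only function $f'$ on $G$ with $Pf'=Pf$ and at most $|X|$ nonzero values.
\end{lem}

\begin{proof}
Write $V_Y$ for the span of $\{Py:y\in Y\}$. Exclude those $f$ for which $Pf$ lies in some $V_Y$ that does not contain $V_X$. If $f'$ is as stated and has support $Y$, then $V_Y\supseteq V_X$, so $V_Y=V_X$ by dimension. Since $X$ is closed, $Y\subseteq X$. Independence gives $f'=f$.
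\end{proof}

\begin{ex}[Time series]
\label{ExCyclic}
If $G$ has prime order, Chebotar\"ev's theorem says that every square submatrix of the character table is invertible \cite{Tao}. Hence every set of size less than $D$ is independent and closed, and every set of size at least $D$ is spanning.
\end{ex}

\begin{ex}[Ranked data]
The statistics of order at most $k$ on $S_n$ correspond to the band $\{\chi^\lambda:\lambda_1\ge n-k\}$. If $n\ge 2k+2$, they all vanish on $\prod_{i=1}^{k+1}\bigl(1-(2i-1\;\,2i)\bigr)$, because any $k$ candidates miss one of these transpositions. So there are dependent sets of size $2^{k+1}$.
\end{ex}

A subset is \emph{$p$-random} if it contains each element independently with probability $p$.

\begin{ex}[Large quotients]
\label{ExQuotient}
Let $G$ have a nontrivial normal subgroup of index $D$, and let $\Lambda$ consist of the characters of the quotient. A set is independent exactly when it meets each coset at most once. A $(d/2)$-random set therefore fails to be independent with probability tending to $1$ as $D\to\infty$. The theorem below can thus hold only for families of groups whose proper quotients are bounded.
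\end{ex}

\section{The sampling theorem}
\label{SecTheorem}

\subsection{Symmetric and simple groups}

\begin{thm}
\label{ThmMain}
For all $\eps\in(0,1)$ and $b\ge1$ there is a $D_0$ with the following property. Let $G$ be a symmetric group or a finite simple group, let $\Lambda$ be a band of dimension $D\ge D_0$, and let $X\subseteq G$ be $p$-random.
\begin{enumerate}
\item If $p|G|\le(1-\eps)D$, then $X$ is independent and closed with probability at least $1-D^{-b}$.
\item If $p|G|\ge(1+\eps)D$, then $X$ is spanning with probability at least $1-D^{-b}$.
\end{enumerate}
\end{thm}

The same holds for a uniformly random subset of size $N$, with $N$ in place of $p|G|$. Indeed, both properties are monotone, and a $p$-random set with $p=(1\pm\eps/2)d$ has size between $(1-\eps)D$ and $(1+\eps)D$ with probability at least $1/2$.

\subsection{Fully ranked data}

For a partition $\lambda$ of $n$, the \emph{$\lambda$-marginals} of $f\in\C S_n$ are the entries of the matrix by which $f$ acts on tabloids of shape $\lambda$. By Young's rule they carry the same information as the band of all $\chi^\mu$ with $\mu$ dominating $\lambda$. Put
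\[
D(\lambda)=\sum_{\mu\unrhd\lambda}\chi^\mu(1)^2 .
\]

\begin{cor}
\label{CorRanked}
Fix $\eps>0$ and let $\lambda\ne(n)$. Let $f$ be supported on a uniformly random set of $N$ permutations, with independent positive weights drawn from a distribution that has a density. If $N\le(1-\eps)D(\lambda)$, then $f$ is the unique sparsest function with its $\lambda$-marginals, with probability tending to $1$ as $n\to\infty$, uniformly in $\lambda$. If $N>D(\lambda)$, there is always a sparser nonnegative function with the same $\lambda$-marginals.
\end{cor}

\begin{proof}
We have $D(\lambda)\ge(n-1)^2$, so the first claim follows from Theorem \ref{ThmMain} and Lemma \ref{LemGeneric}. The second is Carath\'eodory's theorem for cones in a real space of dimension $D(\lambda)$.
\end{proof}

For the statistics of order at most $k$, the Robinson--Schensted correspondence identifies the threshold with the number of permutations that have an increasing subsequence of length $n-k$.

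\subsection{Partially ranked data}

The rook monoid $R_n$ consists of the injective partial maps of $\{1,\ldots,n\}$ to itself, and the rank of such a map is the size of its domain. The algebra $\C R_n$ has a \emph{groupoid basis} $\{\lfloor s\rfloor\}$, defined by $s=\sum_t\lfloor t\rfloor$, where $t$ runs over the restrictions of $s$ \cite{Steinberg}. A dataset $f$ is encoded as $\sum f(s)\lfloor s\rfloor$ under the \emph{groupoid basis association} and as $\sum f(s)s$ under the \emph{semigroup basis association} \cite{Malandro}.

The isotypic subspaces of $\C R_n$ are indexed by the irreducible characters of $S_0,\ldots,S_n$. For each $k$ choose a band $\Lambda_k$ of $S_k$, of dimension $D_k$, and retain the corresponding subspaces. Independent, spanning and closed subsets of $R_n$ are then defined as before, for either association.

\begin{cor}
\label{CorRook}
Fix $\eps\in(0,1)$, and call $k$ \emph{ample} if $D_k\ge\bigl(n\binom nk\bigr)^\eps$. Let $X\subseteq R_n$ contain each element of rank $k$ independently with probability $p_k$. Under either association, the following hold with probability $1-O(1/n)$.
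\begin{enumerate}
\item Suppose that, for each $k$, either $k$ is ample and $p_kk!\le(1-\eps)D_k$, or $p_k=0$, or $D_k=k!$. Then $X$ is independent and closed.
\item Suppose that, for each $k$, either $k$ is ample and $p_kk!\ge(1+\eps)D_k$, or $p_k=1$. Then $X$ is spanning.
\end{enumerate}
\end{cor}

\begin{proof}
The elements of rank $k$ with a given domain and range form a copy of $S_k$. Under the groupoid basis association, the retained projection acts on each of these $\binom nk^2$ copies separately, as the projection for $\Lambda_k$ \cite[Appendix C]{Malandro}. Apply Theorem \ref{ThmMain} with $b=2/\eps$ to the copies covered by the first alternative; in the other alternatives there is nothing to prove. The total probability of failure is at most $(n+1)/n^2$.

For the semigroup basis association, note that $s-\lfloor s\rfloor$ involves only groupoid basis elements of lower rank. The terms of highest rank in a linear relation therefore form a relation for the groupoid basis association. This gives (1), and (2) follows by induction on the rank.
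\end{proof}

\section{Proof of the sampling theorem}
\label{SecProof}

It suffices to treat sequences of bands with $D\to\infty$, and we pass to subsequences freely. Inequalities are asserted for all sufficiently large $D$. The positive constants $c$ and $C$ may change from line to line and may depend on fixed parameters. We write $M_A$ for the principal submatrix of $M$ indexed by $A$.

\subsection{A general criterion}
\label{SecCriterion}

Let $\Omega$ be a finite set, and let $P$ be an orthogonal projection of rank $D$ on $\C^\Omega$ that commutes with a transitive group of permutations of $\Omega$. Put $d=D/|\Omega|$, $L=\log D$ and $K=P/d$. Then
\begin{equation}
\label{EqK}
K(x,x)=1,\qquad |K(x,y)|\le1,\qquad d\sum_y|K(x,y)|^2=1 .
\end{equation}
The quantity $\theta=d\sum_{y\ne x}|K(x,y)|^4$ does not depend on $x$.

Declare some unordered pairs of distinct points to be \emph{heavy}. Let $H$ agree with $K$ on the diagonal and on heavy pairs and vanish elsewhere, and let $\tau$ be an upper bound for the absolute values of the entries of $K-H$. We treat independence and spanning together, as two problems with the following data:
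\[
\begin{array}{lllll}
\textup{(I)}&\mathcal C=\ker P,&q=d,&\omega=1,&M=H;\\
\textup{(S)}&\mathcal C=\operatorname{im}P,&q=1-d,&\omega=d,&M=I-dH.
\end{array}
\]
For $E\subseteq\Omega$, let $U(E)$ be the space of functions in $\mathcal C$ supported in $E$, and let $A(E)\subseteq E$ be the union of their supports. In problem (I), $U(E)=0$ says that $E$ is independent. In problem (S), it says that $\Omega\setminus E$ is spanning.

Let $E_0$ be $q$-random, and give each point an independent Poisson clock of rate $\omega$. Let $E_t$ consist of the points of $E_0$ whose clocks have not rung by time $t$. Put
\[
U_t=U(E_t),\qquad A_t=A(E_t),\qquad h(t)=\omega\,\E|A_t|/D .
\]
All three decrease with $t$. Since $de^{-\eps}\ge(1-\eps)d$ and $1-(1-d)e^{-d\eps}\le(1+\eps)d$, the independence and spanning claims of Theorem \ref{ThmMain} both reduce to $\Prob(U_\eps\ne0)\le D^{-b}$. In problem (S) we may assume $(1+\eps)d\le1$, so that $1-d\ge\eps/2$.

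\begin{thm}
\label{ThmCriterion}
Fix $b\ge1$, $\gamma>0$ and $0\le t_0<t_1\le1$. In either problem, suppose that $D\to\infty$, $\theta\to0$ and $\tau\le L^{-2/3}$, and that $M_{A_{t_0}}\succeq\gamma I$ with probability at least $1-D^{-2b-4}$. Then:
\begin{enumerate}
\item $h(t_1)\le\exp(-L^{1/30})$;
\item if also $\tau L\to0$, then $\Prob(U_{t_1}\ne0)\le D^{-b}$.
\end{enumerate}
\end{thm}

The proof is in Appendix \ref{AppExact}. If each point lies in at most $\Delta$ heavy pairs, then \eqref{EqK} gives
\begin{equation}
\label{EqHeavy}
\theta\le\tau^2+d\Delta,\qquad \|dH\|\le d(1+\Delta).
\end{equation}
Declaring no pair heavy, we obtain the following.

\begin{cor}
\label{CorCoherence}
Let $P$ be as above, with $D\to\infty$ and $\max_{x\ne y}|K(x,y)|=o(1/\log D)$, and fix $\eps\in(0,1)$. With probability tending to $1$, a $p$-random set is independent if $p\le(1-\eps)d$ and spanning if $p\ge(1+\eps)d$.
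\end{cor}

One cannot replace $o(1/\log D)$ by a small constant times $1/\log D$. Divide $\Omega$ into $r$ blocks of size $m\sim C\log r$, and project onto the functions with sum zero on each block. The off-diagonal entries of $K$ have absolute value at most $1/(m-1)$. For $\eps<1/(2C)$, a $(1-\eps)d$-random set contains a whole block, and so is dependent, with probability tending to $1$.

\subsection{Character estimates}

Groups of prime order are covered by Example \ref{ExCyclic} and Chernoff's bound. By the classification of finite simple groups, we may assume that $G$ is $S_n$, $A_n$, or simple of Lie type. Put $L_G=\log|G|$. We use the following results for $|G|$ large.

\begin{enumerate}
\item[(F1)] $\sum_\chi\chi(1)^{-2}\le3$, the sum being over all irreducible characters \cite{LS1,LS2}.

\item[(F2)] For $G$ of Lie type, $|\chi(g)|/\chi(1)\le\chi(1)^{-c\log|g^G|/L_G}$, where $g^G$ is the conjugacy class of $g$ \cite{LT}.

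\item[(F3)] For $G$ of Lie rank $r$ over a field of size $Q$, we have $|G|\le Q^{Cr^2}$. There are at most $Q^{Cr}$ conjugacy classes \cite{FG}, and nontrivial irreducible characters have degree at least $Q^{cr}$ \cite{LandazuriSeitz}.

\item[(F4)] For $S_n$, $|\chi(g)|/\chi(1)\le(\varphi/n)^{c\log\chi(1)/\log n}$, where $\varphi$ is the larger of $1$ and the number of fixed points of $g$ \cite{MSP}. Also $\chi^\lambda(1)\ge2^{ck}$, where $k=n-\max(\lambda_1,\lambda_1')$ \cite[Section 2]{LS1}.

\item[(F5)] For $S_n$, $|\chi^\lambda(g)|/\chi^\lambda(1)\le\bigl(C\max(\lambda_1,\lambda_1',|g|)/n\bigr)^{|g|}$, where $|g|$ is the least number of transpositions with product $g$ \cite{FS}.

\item[(F6)] If $\lambda_i/n\to\alpha_i$ and $\lambda_i'/n\to\alpha_i'$ for every $i$, then $\chi^\lambda/\chi^\lambda(1)$ converges on each $S_m$ to a Thoma character \cite{VK}. In its expansion, the coefficient of $\chi^\mu$ is at least $\vartheta^m\chi^\mu(1)/m!$, where $\vartheta=1-\sum_i(\alpha_i+\alpha_i')$; see \cite{BO}.
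\end{enumerate}

By (F3) and the action of $G$ on a class, nonidentity classes in a group of Lie type also have size at least $Q^{cr}\ge\exp(c\sqrt{L_G})$. It follows that at most $|G|^{C\eta}$ elements lie in classes of size at most $|G|^\eta$, for any $\eta>0$.

Each normalized irreducible character of $A_n$ agrees with some $\chi^\lambda/\chi^\lambda(1)$, except possibly when $\lambda=\lambda'$ and the cycles of $g$ have distinct odd lengths. Such a $g$ has a centralizer of order at most $n^{\sqrt n}$, while $\chi(1)\ge2^{cn}$, so $|\chi(g)|\le\chi(1)^{1/2}$. Thus the first bound of (F4) holds for $A_n$. We apply (F5) and (F6) only to elements with at least two fixed points, so they too cover $A_n$.

For a band we have $K(x,y)=K(x^{-1}y)$, where
\begin{equation}
\label{EqMixture}
K(g)=\sum_{\chi\in\Lambda}\frac{\chi(1)^2}{D}\cdot\frac{\chi(g)}{\chi(1)} .
\end{equation}
By (F1), characters of degree less than $D^{1/5}$ have total weight at most $3D^{-1/5}$ in this average. Hence
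\begin{equation}
\label{EqDecay}
|K(g)|\le3D^{-1/5}+
\begin{cases}
|g^G|^{-cL/L_G}&\text{for Lie type},\\
(\varphi/n)^{cL/\log n}&\text{for }S_n\text{ and }A_n.
\end{cases}
\end{equation}
Since the remaining characters have weight at least $1/2$, (F2) and (F4) also give
\begin{equation}
\label{EqGap}
|K(g)|\le1-L_G^{-2}\qquad(g\ne1).
\end{equation}
Note that $L\ge c\sqrt{L_G}$ for Lie type and $L\ge\log n$ otherwise, because $\Lambda$ contains a character of degree greater than $1$.

\subsection{Independent and spanning sets}
\label{SecCases}

Put $\delta=1/(4b+16)$ and
\[
B=\{g\in G:|K(g)|>L_G^{-10}\}.
\]
Unless stated otherwise, a pair $x\ne y$ is heavy if $x^{-1}y\in B$, and $\tau=L_G^{-10}$. For $S_n$ and $A_n$ with $L\ge\log^3n$, \eqref{EqDecay} shows that
\begin{equation}
\label{EqSupport}
\text{each element of $B$ moves at most $Cn(\log n)^2/L$ points.}
\end{equation}
At most $n^s$ permutations move $s$ points or fewer.

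We also need a bound for the graph on $T\subseteq S_n$ that joins permutations differing by a transposition. Two distinct permutations have at most three common neighbors. Taking row sums in the square of the adjacency matrix, we see that this matrix has norm at most
\begin{equation}
\label{EqTransp}
2\max_{x\in T}|T\cap N_x|^{1/2},
\end{equation}
where $N_x$ is the set of $y\ne x$ within two transpositions of $x$.

There are five cases. In each we verify the hypotheses of Theorem \ref{ThmCriterion}(2) with $t_1=\eps$.

\smallskip
\noindent\emph{Case 1: Lie type, $D\ge|G|^\delta$.} By \eqref{EqDecay}, $|K(g)|\le\exp(-c\sqrt{L_G})$ for $g\ne1$. There are no heavy pairs, and the theorem applies with $t_0=0$.

\smallskip
\noindent\emph{Case 2: $D\le|G|^\delta$, and either Lie type or $L\ge\log^3n$.} Here $|B|=|G|^{o(1)}$. For $S_n$ and $A_n$ this follows from \eqref{EqSupport}. For Lie type, \eqref{EqDecay} shows that the elements of $B$ lie in classes of size $|G|^{o(1)}$. Thus $d|B|\to0$, and \eqref{EqHeavy} gives $\theta\to0$ and settles (S). In (I), the set $E_0$ contains a heavy pair with probability at most $D^2|B|/|G|\le D^{-2b-4}$, and otherwise $H_{E_0}=I$.

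\smallskip
\noindent\emph{Case 3: $S_n$ or $A_n$, $L\le\log^3n$.} Take $\tau=L^{-2}$, and call $x\ne y$ heavy if $|K(x,y)|>\tau$. By \eqref{EqDecay}, $x^{-1}y$ then has at least $n/\log^Cn$ fixed points. The proportion of elements of $G$ with at least $j$ fixed points is at most $2/j!$. So the proportion of heavy pairs is smaller than any fixed power of $1/D$, and we conclude as in Case 2.

\smallskip
\noindent\emph{Case 4: $S_n$ or $A_n$, $\log(1/d)\le n^{0.3}$.} Let $g\in B$ move $s\ge2$ points, so that $s\le C\log n$, and put $m=\lceil n^{0.3}\rceil$. Let $g_1,\ldots,g_{2m}$ be independent random conjugates of $g$. Jensen's inequality in \eqref{EqMixture} and the Frobenius formula give
\[
d\,|K(g)|^{2m}\le\sum_\chi\frac{\chi(1)^2}{|G|}\left|\frac{\chi(g)}{\chi(1)}\right|^{2m}
=\Prob(g_1g_2^{-1}\cdots g_{2m-1}g_{2m}^{-1}=1).
\]
If the product is $1$, no point is moved by exactly one $g_i$, so at most $ms$ points are moved in all. This has probability at most $\binom n{ms}(ms/n)^{2ms}\le(ems/n)^{ms}$. Hence $|K(g)|\le2(ems/n)^{s/2}$, and so
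\begin{equation}
\label{EqCaseFour}
|K(g)|\le Cn^{-0.7}\text{ for transpositions},\qquad |K(g)|\le n^{-1.04}\text{ for all other }g\ne1 .
\end{equation}

We use the criterion twice. First declare no pair heavy. Since $L\sim n\log n$, Theorem \ref{ThmCriterion}(1) gives $h(\eps/4)\le\exp(-L^{1/30})$. Apply Lemma \ref{LemLocal} with $t=\eps/4$, $\eta=\eps/8$, $u=(2b+6)L_G$, and $w$ the indicator function of $N_x$. As $|N_x|\le n^4$, with probability at least $1-D^{-2b-4}$ we have $\omega|A_{\eps/2}\cap N_x|\le CL_G$ for every $x$.

Now declare a pair heavy when it differs by a transposition, so that $\tau=n^{-1.04}=o(1/L)$. On the event above, \eqref{EqTransp} gives
\[
\omega\|H_{A_{\eps/2}}-I\|\le C\omega n^{-0.7}\sqrt{L_G/\omega}=o(1).
\]
Thus $M_{A_{\eps/2}}\succeq(\eps/4)I$ in both problems, and the theorem applies with $t_0=\eps/2$.

\smallskip
\noindent\emph{Case 5: $S_n$ or $A_n$, $D\ge|G|^\delta$, $\log(1/d)\ge n^{0.3}$.} By \eqref{EqSupport}, $|B|\le\exp(C\log^2n)$, so $e|B|d\le d^{1/2}$. Again \eqref{EqHeavy} gives $\theta\to0$ and settles (S). In (I) the sample may contain heavy pairs, and the required bound is the following lemma.

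\begin{lem}
\label{LemClusters}
In Case 5 there is, along a subsequence, a constant $\gamma>0$ such that a $d$-random set $E_0$ satisfies $H_{E_0\cup\{y\}}\succeq\gamma I$ for every $y\in G$, with probability at least $1-D^{-2b-4}$.
\end{lem}

\begin{proof}
Write $d=|G|^{-\beta}$ and put $s=\lceil(4b+10)/\beta\rceil$. In the graph of heavy pairs, at most $(e|B|)^s$ connected sets of size $s+1$ contain a given point. So, outside an event of probability $|G|d^{s/2}\le D^{-2b-4}$, every component $T$ of every $E_0\cup\{y\}$ has at most $s$ points. We must bound $H_T$ from below, and we may assume that $\beta$ converges.

Suppose $\beta\to0$, and put $\rho=n^{-0.4}+20\beta$. By counting increasing subsequences, the Plancherel measure of $\{\lambda:\lambda_1\ge m\}$ is at most $\binom nm/m!\le(e^2n/m^2)^m$. For $m=\lceil\rho n\rceil$ this is at most $n^{-0.15m}\le n^{-11}d$. The same holds for $\lambda_1'$. Hence (F5) and \eqref{EqMixture} give $|K(g)|\le(C\rho)^{|g|}+n^{-10}$ for $g\in B$. Using \eqref{EqTransp} for transpositions and row sums for the other entries, we obtain
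\[
\|H_T-I\|\le C(\rho\sqrt s+\rho^2s).
\]
This tends to zero, because $\rho^2s\le C(n^{-0.8}/\beta+\beta)$ and $1/\beta\le n^{0.7}\log n$.

Suppose instead that $\beta$ has a positive limit. Then $s$ is bounded and $\|H_T-K_T\|\to0$. By \eqref{EqMixture}, it suffices to bound from below the least eigenvalue of $\bigl(\chi(x^{-1}y)/\chi(1)\bigr)_{x,y\in T}$, uniformly for $|T|\le s$ and $\chi(1)\ge|G|^{\delta/5}$.

Take any sequence of such pairs $(T,\chi)$. Pass to a subsequence on which $|T|$ is constant, the limits in (F6) exist, and each $x^{-1}y$ moves a number of points that is bounded or tends to infinity. Entries of the second kind tend to zero by (F4). The matrix is therefore block diagonal in the limit. After a translation and a conjugation, each block is indexed by a subset of a fixed $S_m$. By (F6), every limit of such a block is at least $\vartheta^mI$.

Finally, $\vartheta>0$. Otherwise, for every $\eta>0$, a fixed number $j$ of rows and of columns would contain all but $\eta n$ boxes of $\lambda$. Counting standard tableaux would give $\chi(1)\le(2j+1)^n\lceil\eta n\rceil!$, which contradicts $\chi(1)\ge|G|^{\delta/5}$ for small $\eta$.
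\end{proof}

\subsection{Closed sets}

We first exclude short linear relations. Long ones will be destroyed by thinning the sample. Put $m_0=L_G\log L_G$.

\begin{lem}
\label{LemShort}
Let $X$ be $p$-random, with $p\le d$. With probability at least $1-D^{-b}$, no $Py$ with $y\notin X$ is a linear combination of at most $m_0$ vectors $Px$ with $x\in X$.
\end{lem}

\begin{proof}
Outside Case 3, we show that the Gram matrix $K_T$ is invertible whenever $T$ consists of $y$ and at most $m_0$ points of $X$. In Case 4, \eqref{EqTransp} and \eqref{EqCaseFour} give $\|K_T-I\|=o(1)$. In Cases 1, 2 and 5 we have $\|K_T-H_T\|\le L_G^{-8}$. This settles Case 1, and also Case 5 by Lemma \ref{LemClusters}. In Case 2, with probability at least $1-D^2|B|^2/|G|$, no distinct $x,x'\in X$ have $x^{-1}x'\in BB$. Then $T$ contains at most one heavy pair, and \eqref{EqGap} gives $H_T\succeq L_G^{-2}I$.

In Case 3, choose a representation $\rho$ in the band of degree greater than $1$. Multiplication by the sign character does not affect linear spans. So by (F4) we may assume that $\rho$ is the Specht module of a partition with first row $n-k$, where $1\le k\le C\log^3n$.

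The expected number of $m$-tuples of distinct points of $X$ with a given property is at most $(2D)^m$ times the probability that $m$ independent uniform elements of $S_n$ have it. A uniform permutation has at least $j$ cycles of a given length with probability at most $1/j!$. Hence we may assume that
\begin{equation}
\label{EqFewCycles}
\text{$x^{-1}x'$ has at most $\log^4n$ points in cycles of length $1$ or $2$}
\end{equation}
for all distinct $x,x'\in X$. This event, and those used below, fail with probability smaller than any fixed power of $1/D$.

Suppose $\rho(y)=\sum_{i=1}^ma_i\rho(x_i)$, with $y\notin X$, $x_i\in X$, and $m\le m_0$ minimal. Then the $\rho(x_i)$ are independent and all $a_i$ are nonzero. Only the identity acts as a scalar, so $m\ge2$. By \eqref{EqFewCycles}, after renumbering, $x_1^{-1}y$ moves at least $n/3$ points.

Let $F$ be a random set of $2k$ of these points. Take a polytabloid $v$ whose tableau has all its columns of height at least $2$ filled from $F$. In every tabloid of $v$, the $k$ entries below the first row lie in $F$. Thus $\langle\rho(g)v,v\rangle=0$ unless $|gF\cap F|\ge k$.

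A given set of $j\le4$ points lies in $F$ with probability at most $n^{-j+o(1)}$. Consequently, for $g=x_1^{-1}y$ and for $g=x_1^{-1}x_i$ with $i>1$,
\[
\Prob(|gF\cap F|\ge1)\le n^{-1+o(1)}.
\]
For $g=x_1^{-1}x_i$, condition \eqref{EqFewCycles} also gives $\Prob(|gF\cap F|\ge2)\le n^{-2+o(1)}$. If $k\ge2$ or $m\le\sqrt n$, some $F$ makes all these matrix coefficients vanish. Then $a_1\|v\|^2=0$, a contradiction.

It remains to treat $k=1$ and $m>\sqrt n$. Regard permutations as permutation matrices, or as sets of cells, and let $J$ be the all-ones matrix. The relation becomes
\[
y=a_0J+\sum_{i=1}^m a_ix_i,
\]
with $J,x_1,\ldots,x_m$ linearly independent. A uniform permutation $x$ contains $j$ given cells with probability at most $(e/n)^j$. For any set $R$ of cells, therefore,
\begin{equation}
\label{EqCells}
\E e^{|x\cap R|}\le e^{5|R|/n}.
\end{equation}
By \eqref{EqCells} and a union bound, we may assume that any $m\le m_0$ points of $X$ and any $m+1$ cells have at most $n^{1.1}$ incidences. Now $(a_0,\ldots,a_m)$ is determined by the equations in some $m+1$ cells. Counting these sparse $0$--$1$ systems, we find that it belongs to a list of at most $\exp(n^{1.2})$ vectors which does not depend on $X$.

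Fix $y$ and a vector from this list with $a_1,\ldots,a_m$ nonzero. Let the $x_i$ be independent and uniform, put $m'=\lfloor n^{1/3}\rfloor$, and condition on the $x_i$ with $i>m'$. The relation prescribes the matrix $\sum_{i\le m'}a_ix_i$, whose support $R$ must have at most $m'n$ cells. If \eqref{EqFewCycles} holds, each $x_i$ with $i\le m'$ has at least $n/2$ cells in $R$, namely those it shares with none of the others. By \eqref{EqCells} this has probability at most
\[
\exp\bigl(m'(5m'-n/2)\bigr)\le\exp(-cn^{4/3}).
\]
This bound remains negligible after multiplication by $m_0\,n!\,(2D)^{m_0}\exp(n^{1.2})$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ThmMain}]
Spanning and independence were proved in Section \ref{SecCases}. In problem (I), with probability at least $1-2D^{-b}$, the set $E_{\eps/2}$ is independent and satisfies the conclusion of Lemma \ref{LemShort}. Condition on such a set. For $y\in E_{\eps/2}\setminus E_\eps$, independence shows that $Py$ is not in the span of $\{Px:x\in E_\eps\}$. For $y\notin E_{\eps/2}$, the vector $Py$ has at most one expansion over $E_{\eps/2}$, and this expansion has more than $m_0$ terms. All of them survive in $E_\eps$ with probability at most $e^{-\eps m_0/2}$. Since $|G|e^{-\eps m_0/2}\le D^{-b}$, the set $E_\eps$ is independent and closed with probability at least $1-3D^{-b}$. As $b$ is arbitrary, the theorem follows.
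\end{proof}

\section{Concluding remarks and open questions}
\label{SecConclusion}

On a symmetric or simple group, the number of random ballots with generic weights that a spectral summary determines is asymptotically the dimension of the summary. The choice of isotypic subspaces matters only through that dimension.

Our argument counts dimensions and gives no useful lower bound on singular values. How well conditioned are the sampling maps at $(1\pm\eps)D$ points? Real tallies are small integers rather than generic weights, and Lemma \ref{LemGeneric} does not apply to them. What is the threshold for such data on an arbitrary band? Example \ref{ExQuotient} shows that proper quotients must be bounded for Theorem \ref{ThmMain} to hold. Is that condition sufficient? Finally, Malandro's original question concerns the full transformation semigroup, where even the complete set of irreducible representations loses information. Its ranks interact and there is no transitive symmetry, so the sampling threshold there will require further ideas.

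\appendix

\section{Nearly full rank at the critical rate}
\label{AppWeak}

We keep the notation of Section \ref{SecCriterion}. Write $\rk X$ for the dimension of the span of $\{Px:x\in X\}$, and put $K^0=K-I$.

\begin{lem}
\label{LemWalks}
Let $v_1,\ldots,v_m,v_{m+1}=v_1$ be a closed walk that visits every element of $\{1,\ldots,r\}$. Then
\[
\Bigl|d^r\sum_{x\in\Omega^r}\prod_{i=1}^mK^0(x_{v_i},x_{v_{i+1}})\Bigr|\le2^mD .
\]
\end{lem}

\begin{proof}
Expand $K^0=K-I$. Each factor $I$ deletes a step and may identify two vertices, leaving a spare factor $d\le1$. So it suffices to prove the bound $D$ with $K$ in place of $K^0$. If no step remains, the sum is $d|\Omega|=D$.

Let $\Phi_x$ be the orthogonal projection onto the line through $Px$, so that $d\sum_x\Phi_x$ is the identity on $\operatorname{im}P$. The sum is the trace of the operator $d^r\sum_x\Phi_{x_{v_1}}\cdots\Phi_{x_{v_m}}$ on $\operatorname{im}P$. We factor this operator into contractions. A vertex visited once contributes the identity. To any other vertex assign its own tensor factor $\C^\Omega$. Reading from the right, use the isometry $f\mapsto\sqrt d\sum_x\Phi_xf\otimes x$ at its first visit, the projection $\sum_x\Phi_x\otimes xx^*$ at intermediate visits, and the adjoint of the isometry at its last visit. The operator thus has norm at most $1$, and its trace has absolute value at most $D$.
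\end{proof}

\begin{thm}
\label{ThmWeak}
If $\theta\to0$ and $X$ is $d$-random, then $\E\rk X=(1-o(1))D$.
\end{thm}

\begin{proof}
Fix $\eta\in(0,1/2)$. If $d\ge1-\eta$, then $\rk X\ge|X|-(|\Omega|-D)$ gives $\E\rk X\ge(1-2\eta)D$. Otherwise replace $X$ by a $p$-random set with $p=(1-\eta)d$, which can only lower the expected rank. Let $Q$ be the coordinate projection onto $X$, and put
\[
T=\frac{Q-pI}{\sqrt{p(1-p)}}\cdot\frac{P-dI}{\sqrt{d(1-d)}} .
\]
This is a bounded scalar multiple of $(Q-pI)K^0$. Fix an even integer $\ell\ge2$.

We claim that $\E\tr T^\ell=O(D\sqrt\theta)$. The moment-cumulant formula writes $\E\tr((Q-pI)K^0)^\ell$ as a sum over the partitions of the $\ell$ positions of a cycle. A partition with $r$ blocks contributes $O(d^r)$ times a sum over $\Omega^r$ as in Lemma \ref{LemWalks}. The contribution vanishes if some block is a singleton or contains two adjacent positions.

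For any other partition, choose positions $i<j$ in a common block with $s=j-i$ minimal. The steps from $i$ to $j$ form a cycle through $s\ge2$ distinct blocks. The other steps form a closed walk which still visits every block, because there are no singletons. For $z\in\Omega^s$, let $F_1(z)$ be the product of $K^0$ around the cycle. Let $F_2(z)$ be $d^{r-s}$ times the product along the other walk, summed over the remaining $r-s$ variables.

Apply $|ab|^2\le(|a|^4+|b|^4)/2$ to two adjacent steps of the cycle, and sum along the resulting paths using \eqref{EqK}. This gives $d^s\sum_z|F_1(z)|^2\le D\theta$. Lemma \ref{LemWalks}, applied to the second walk followed by a reversed copy that shares the $s$ cycle vertices, gives $d^s\sum_z|F_2(z)|^2\le4^\ell D$. The Cauchy--Schwarz inequality proves the claim.

Now decompose $\C^\Omega$ into subspaces of dimension one or two that are invariant under $P$ and $Q$, with both projections of rank one on each plane. There are at most $D$ planes. On a plane, $T$ has determinant $1$ and real trace. Its eigenvalues there are real or of modulus $1$, so the plane contributes at least $-2$ to $\tr T^\ell$. Each line contributes a nonnegative number. On $\ker P\cap\operatorname{im}Q$, which has dimension $|X|-\rk X$, the operator $T^2$ is the scalar $d(1-p)/(p(1-d))\ge(1-\eta)^{-1}$. Therefore
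\[
\E(|X|-\rk X)\le(1-\eta)^{\ell/2}\bigl(2D+o(D)\bigr).
\]
Since $\E|X|=(1-\eta)D$, the theorem follows on taking $\ell$ large and $\eta$ small.
\end{proof}

\section{From nearly full rank to full rank}
\label{AppExact}

Put $\nu(t)=\E\dim U_t$. Removing a point from $E$ lowers $\dim U(E)$ by one if the point lies in $A(E)$, and otherwise leaves it unchanged. Hence
\begin{equation}
\label{EqDerivative}
\nu'(t)=-Dh(t).
\end{equation}
In both problems $\nu(0)=D-\E\rk X$ for a $d$-random $X$. So $\nu\le D$, and $\nu(0)=o(D)$ when $\theta\to0$.

The first lemma compares two densities, in the spirit of Talagrand's inequalities for the biased cube \cite{Talagrand}.

\begin{lem}
\label{LemHarris}
Suppose $0\le Z(E\cup\{x\})-Z(E)\le1$ for all $E$ and $x$. If $0<t<t+\eta\le1$, then
\[
\E\exp\bigl(\tfrac\eta2Z(E_{t+\eta})\bigr)\le\exp\bigl(\tfrac\eta2\,\E Z(E_t)\bigr).
\]
\end{lem}

\begin{proof}
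The density of $E_t$ is $q_t=qe^{-\omega t}$, and $\log(q_t/(1-q_t))$ decreases at rate $\omega/(1-q_t)\ge1/2$. So the law of $E_{t+\eta}$ is that of $E=E_t$ reweighted by $e^{-\kappa|E|}$, for some $\kappa\ge\eta/2$. Both $Z(E)$ and $|E|-Z(E)$ are increasing in $E$. The inequalities of Harris and Jensen give
\[
\E e^{\kappa Z(E_{t+\eta})}
=\frac{\E e^{-\kappa(|E|-Z(E))}}{\E e^{-\kappa|E|}}
\le\frac1{\E e^{-\kappa Z(E)}}\le e^{\kappa\E Z(E)} .
\]
A second use of Jensen's inequality replaces $\kappa$ by $\eta/2$.
\end{proof}

The support $A(E)$ can change greatly when one point is added to $E$, so Lemma \ref{LemHarris} does not apply to its size. We apply it instead to the dimension of a restriction of $U(E)$.

\begin{lem}
\label{LemLocal}
Let $0<t<t+2\eta\le1$, let $x\in\Omega$, and let $w:\Omega\to[0,1]$ satisfy $w(x)=0$. Put
\[
W=\omega\sum_{y\in A(E_{t+2\eta}\cup\{x\})}w(y),\qquad \mu=h(t)\,d\sum_yw(y).
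\]
Then $\Prob(W\ge4\mu+8u/\eta^2)\le2e^{-u}$ for all $u\ge0$.
\end{lem}

\begin{proof}
We show that $\E e^{\eta^2W/8}\le2e^{\eta^2\mu/2}$. Both $W$ and $\mu$ are linear in $w$. By H\"older's inequality we may therefore assume that $w$ is the indicator function of a set $T$ not containing $x$. Put $\kappa=\eta/2$. By transitivity, each point lies in $A_t$ with probability $\pi=h(t)d/\omega$.

Let $Y$ be the set of points of $T$ whose clocks ring during $(t+\eta,t+2\eta]$. It is independent of the process up to time $t+\eta$. Let $Z(E)$ be the dimension of the space of restrictions to $Y$ of the functions in $U(E)$. For fixed $Y$ it satisfies the hypothesis of Lemma \ref{LemHarris}, and $Z(E)\le|A(E)\cap Y|$. Each point of $T$ lies in $Y$ independently with probability at most $\omega\eta$, so
\[
\E e^{\kappa Z(E_{t+\eta})}\le\E e^{\kappa\pi|Y|}
\le\exp\bigl(\omega\eta|T|(e^{\kappa\pi}-1)\bigr)\le e^{\eta^2\mu}.
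\]

Let $J$ count the times $s\in(t+\eta,t+2\eta]$ at which a clock rings at a point that was in $T\cap A(E_s\cup\{x\})$ just before the ring. Each such ring lowers $Z(E_s\cup\{x\})$. Hence $J\le Z(E_{t+\eta})+1$.

These rings occur with intensity $\omega|T\cap A(E_s\cup\{x\})|$, which is at least $W$. The integral $R$ of the intensity over the interval is thus at least $\eta W$. The exponential martingale of a counting process gives $\E\exp\bigl((1-e^{-\kappa})R-\kappa J\bigr)=1$. Since $1-e^{-\kappa}\ge\eta/4$, the Cauchy--Schwarz inequality yields
\[
\E e^{\eta^2W/8}\le\E e^{(1-e^{-\kappa})R/2}\le(\E e^{\kappa J})^{1/2}\le2e^{\eta^2\mu/2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{ThmCriterion}]
Let $\mathcal G$ be the event $M_{A_{t_0}}\succeq\gamma I$, and put $K'=K-H$. Let $s\ge t_0$ and $A=A_s$. A function $f\in U_s$ satisfies $K_Af=0$ in problem (I) and $dK_Af=f$ in problem (S). In both, $M_Af=\pm\omega K'_Af$. Summing squared norms over an orthonormal basis of $U_s$, we find that on $\mathcal G$,
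\begin{equation}
\label{EqHS}
\gamma^2\dim U_s\le\omega^2\sum_{x,y\in A_s}|K'(x,y)|^2 .
\end{equation}
We have $\dim U_s\le|E_0|$ in (I) and $\dim U_s\le D$ in (S). By the Cauchy--Schwarz inequality, the complement of $\mathcal G$ contributes at most $2D^{-b-1}$ to $\nu(s)$.

Let $t>t_0$ and $\eta\ge\tau$, with $t+2\eta\le1$, and suppose $s\ge t+2\eta$. Define
\[
W_x=\omega\sum_{y\in A(E_{t+2\eta}\cup\{x\})}|K'(x,y)|^2,\qquad
\sigma_0=4h(t)+8(b+2)\tau^2L/\eta^2 .
\]
Lemma \ref{LemLocal} with $w=|K'(x,\cdot)|^2/\tau^2$, together with \eqref{EqK}, gives $\E(W_x-\sigma_0)_+\le16D^{-b-2}$. The right side of \eqref{EqHS} is at most
\[
\sigma_0\,\omega|A_s|+\omega\sum_{x\in E_0}(W_x-\sigma_0)_+ .
\]
Here $W_x$ is independent of the event $x\in E_0$, and $\omega q|\Omega|\le D$. Take expectations and use \eqref{EqDerivative}. For a constant $C_1$ depending only on $b$ and $\gamma$, we obtain
\[
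\nu(s)\le-\sigma\nu'(s)+O(D^{-b-1}),\qquad \sigma=C_1\bigl(h(t)+\tau^2L/\eta^2\bigr).
\]
Integrating this inequality, and then using \eqref{EqDerivative} and the monotonicity of $h$, gives
\begin{equation}
\label{EqStep}
\nu(t+3\eta)\le De^{-\eta/\sigma}+O(D^{-b-1}),\qquad
h(t+4\eta)\le\eta^{-1}\bigl(e^{-\eta/\sigma}+D^{-1}\bigr).
\end{equation}

We iterate \eqref{EqStep}. Choose a constant $\eta_0\le(t_1-t_0)/12$ so small that $\eta^{-1}e^{-1/(2C_1\eta)}\le\eta^2/8$ for $0<\eta\le\eta_0$. Suppose that $L^{-1/20}\le\eta\le\eta_0$ and $h(t)\le\eta^2$. Since $\tau^2L\le L^{-1/3}\le\eta^4$, we have $\sigma\le2C_1\eta^2$, and so
\begin{equation}
\label{EqIterate}
h(t+4\eta)\le\eta^{-1}\bigl(e^{-1/(2C_1\eta)}+D^{-1}\bigr)\le(\eta/2)^2 .
\end{equation}
By Theorem \ref{ThmWeak}, $h(t_0+\eta_0)\le\nu(0)/(\eta_0D)=o(1)$. We may therefore start at $t=t_0+\eta_0$ with $\eta=\eta_0$ and halve $\eta$ at each step. The steps take total time at most $8\eta_0$. In the last of them $\eta<2L^{-1/20}$, and the first inequality in \eqref{EqIterate} gives
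\[
h(t_0+9\eta_0)\le\exp(-L^{1/30}).
\]
This proves (1).

For (2), apply \eqref{EqStep} once more, with $t=t_0+9\eta_0$ and $\eta=\eta_0$. Now $\sigma=o(1/L)$, so
\[
\Prob(U_{t_1}\ne0)\le\nu(t_1)=O(D^{-b-1}).\qedhere
\]
\end{proof}

\end{document}
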